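# On the dimension of the set where gradients generate Greenberg-Pierskalla differentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every continuous quasiconcave function on an open convex subset of $\mathbb R^n$, $n\ge 2$, that is constant on no open set has a strictly increasing transformation with a nonzero gradient on a set of Hausdorff dimension at least $\min\{2,(n+1)/2\}$. We also construct a function for which no transformation does better. When the level sets are of class $C^r$, with $r\geq 2$ an integer, the sharp value is $\min\{r,\,n-(n-1)/r\}$. For continuous and locally nonsatiated preferences, this gives the exact dimension of the set of prices on which Roy's identity can be guaranteed by a choice of utility index.

## 1 Introduction

Whether a family of nested convex sets can be labelled by a well-behaved function is a question that goes back to de Finetti [5] and Fenchel [9], who looked for concave labels. A first-order version of it arises from the work of Cerreia-Vioglio, Maccheroni, Marinacci and Montrucchio [2]. For a continuous quasiconcave function $g$ on an open convex set, they recover the Greenberg-Pierskalla superdifferential from the Clarke superdifferential whenever $0\notin\partial_Cg(x)\neq\emptyset$. They also prove that

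$$\partial_{GP}g(x)=\{\lambda\nabla g(x):\lambda>0\} \tag{1}$$

whenever $g$ has a nonzero Gateaux gradient at $x$, and they deduce Roy's identity from (1).

The left side of (1) does not change when $g$ is replaced by a rescaling $f\circ g$, with $f$ strictly increasing. The hypotheses do change, so a good choice of $f$ enlarges the set of points to which these results apply. We determine how far it can be enlarged in $\mathbb R^n$. For integers $n,r\geq2$, set

$$d(n,r)=\min\Big\{r,\ n-\frac{n-1}{r}\Big\}.$$

In particular, $d(2,2)=3/2$, while $d(n,2)=2$ for all $n\geq3$.

Theorem 1 shows that, if $g$ is constant on no open set, then some continuous rescaling has a nonzero gradient on a set of Hausdorff dimension at least $d(n,2)$. No smoothness is assumed. If the level sets are of class $C^r$, the bound rises to $d(n,r)$.

Section 4 shows that all these bounds are sharp. Theorem 2 gives a strictly increasing and strictly quasiconcave function, with $C^r$ level sets of nonzero curvature, for which no rescaling exceeds $d(n,r)$. Thus, in this problem, convexity of the superlevel sets is worth exactly two derivatives. For the same function, the hypothesis of the Clarke theorem of [2] fails at every point under every continuous rescaling (Corollary 1).

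Section 5 turns to consumers with continuous and locally nonsatiated utility. The best utility index is guaranteed to satisfy Roy's identity on a set of prices of dimension $3/2$ when there are two goods, and of dimension $2$ when there are three or more. Neither number can be raised (Theorem 3).

### 1.1 Related literature

Crouzeix [3] proved that quasiconvex functions of finitely many variables are differentiable almost everywhere, and Rabier [15] obtained versions for separable Banach spaces. These results allow the derivative to vanish.

Nonvanishing gradients have been obtained under assumptions on how the level sets vary with the level. Debreu [4] and Rockafellar [16] give such conditions for smooth utility. Hosoya [10] shows that an integrable and locally Lipschitz normal field has, locally, a Lipschitz potential whose gradient is nonzero wherever it exists. Smoothness of the individual level sets is studied by Neilson [14] and by Diasakos and Gerasimou [6]. Without assumptions across levels, the only device we know is the classical one of making $g$ affine along a transversal segment, which yields dimension one.

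On the negative side, the closest construction is Katok's foliation of a square by analytic curves with singular holonomy, described by Milnor [13]. That kind of singularity accounts for gradients that vanish almost everywhere, but gives no bound on dimension. Bolte et al. [1] construct a convex function whose degeneracy at its minimizers cannot be removed by a rescaling of Kurdyka-Łojasiewicz type. To our knowledge, both the lower and the upper dimension bounds below are new. Results of a similar form, for the different problem of bounded difference quotients of Zygmund functions, are due to Donaire, Llorente and Nicolau [7].

The number $d(n,r)$ is the dimension of the graph of an $(n-1)$-dimensional fractional Brownian motion of index $1/r$. We use the standard martingale and energy method for random sets; see Kahane [11] for both. The way in which we assemble the rescaling is modelled on Young's integration along Hölder paths [17].

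## 2 Preliminaries

We fix $n\geq2$, put $m=n-1$, and let $C\subseteq\mathbb R^n$ be nonempty, open and convex. We write $|A|$ for the Lebesgue measure of a set $A$ and $\dim A$ for its Hausdorff dimension. The letter $c$ denotes positive constants that may change from line to line and never depend on the scale under consideration.

### 2.1 Rescalings and differentials

**Definition 1** *A rescaling of $g:C\to\mathbb R$ is a function $h=f\circ g$, where $f:\operatorname{Im}g\to\mathbb R$ is strictly increasing. The regular set $R(h)$ consists of the points at which $h$ is Fréchet differentiable with nonzero gradient.*

The Greenberg-Pierskalla superdifferential $\partial_{GP}g(x)$ consists of the vectors $\xi$ such that $g(x')\le g(x)$ for all $x'\in C$ with $\langle x',\xi\rangle\le\langle x,\xi\rangle$. It is common to all rescalings of $g$. So, if $g$ is continuous and quasiconcave, Proposition 3 of [2] gives

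$$\partial_{GP}g(x)=\{\lambda\nabla h(x):\lambda>0\}\qquad\forall x\in R(h). \tag{2}$$

For continuous $h$, the Clarke superdifferential $\partial_Ch(x)$ consists of the vectors $\xi$ such that, for all $z\in\mathbb R^n$,

$$\langle z,\xi\rangle\geq h^\downarrow(x;z)=\lim_{\varepsilon\downarrow0}\ \liminf_{x'\to x,\ \tau\downarrow0}\ \sup_{\|z'-z\|<\varepsilon}\frac{h(x'+\tau z')-h(x')}{\tau}. \tag{3}$$

We will use three known facts.

- **F1.** A quasiconcave function on $C$ is Fréchet differentiable almost everywhere [3].
- **F2.** If $\psi$ is convex and Lipschitz on a ball $B\subseteq\mathbb R^m$ of radius $\rho$, then its Lipschitz constant on the concentric ball of radius $\rho/2$ is at most $c\rho^{-1}|B|^{-1}\int_B|\psi|$, where $c$ depends only on $m$ [8, Section 6.3].
- **F3.** If a compact set $E$ carries a nonzero finite measure $\nu$ whose energy $\mathcal E_\alpha(\nu)=\iint\|x-x'\|^{-\alpha}d\nu(x)\,d\nu(x')$ is finite, then $\dim E\geq\alpha$ [12, Chapter 8].

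### 2.2 Level sets

We say that $g$ has *$C^r$ level sets* if each nonempty set $(g=t)$ with $t<\sup g$ is a hypersurface of class $C^r$. No uniformity in $t$ is required. Put $U=[-1,2]^m$.

**Lemma 1** *Let $g$ be continuous, quasiconcave, and constant on no nonempty open set. There are affine coordinates $x=(s,y)\in\mathbb R^m\times\mathbb R$, numbers $a<b$, and a continuous function $(s,t)\mapsto\phi_t(s)$ on $U\times[a,b]$ such that:*

1. *$g(s,\phi_t(s))=t$, and $\phi_t(s)$ is strictly increasing in $t$;*
2. *the functions $\phi_t$ are convex and have a common Lipschitz constant.*

*If $g$ has $C^r$ level sets, then every nondegenerate subinterval of $[a,b]$ contains a nondegenerate closed interval on which, in addition,*

3. *the functions $\phi_t$ are of class $C^r$, with derivatives of order $r$ bounded uniformly in $t$.*

**Proof** Take a point that is not a maximizer. By a result of Crouzeix (see [2, Lemma 2]), there are an open convex neighborhood $V$ of this point and a nonempty open convex cone $K$, with $0\notin K$, such that $g(x')\geq g(x)$ whenever $x,x'\in V$ and $x'-x\in K$. The inequality is strict: otherwise $g$ would be constant on the nonempty open set $V\cap(x+K)\cap(x'-K)$.

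Take the last coordinate direction in $K$. By continuity, after translating and scaling the coordinates, we have $[-2,3]^m\times[-1,1]\subseteq V$ and

$$g(s,-1)<a<b<g(s,1)\qquad\forall s\in[-2,3]^m$$

for some $a<b$. Let $\phi_t(s)$ be the unique solution $y\in(-1,1)$ of $g(s,y)=t$. This function is strictly increasing in $t$. It is continuous because it is bounded and has a closed graph. Quasiconcavity of $g$ makes each $\phi_t$ convex. Since $|\phi_t|\le1$ on $[-2,3]^m$, the functions $\phi_t$ have a common Lipschitz constant on $U$.

A $C^r$ hypersurface that is a locally Lipschitz graph has no vertical tangent, so it is the graph of a $C^r$ function. Hence, when $g$ has $C^r$ level sets, $\max_{|\beta|=r}\sup_U|\partial^\beta\phi_t|$ is finite for each $t$. This quantity is lower semicontinuous in $t$, being the supremum of $|\int\phi_t\,\partial^\beta\zeta|$ over $|\beta|=r$ and over test functions $\zeta$ on the interior of $U$ with $\int|\zeta|\le1$. The last assertion follows from Baire's theorem. $\blacksquare$

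Given an interval $J$ with endpoints $t_1\le t_2$ and a cube $Q$, define

$$\theta_J(s)=\phi_{t_2}(s)-\phi_{t_1}(s),\qquad \theta_J(Q)=\frac1{|Q|}\int_Q\theta_J(s)\,ds,$$

$$T(Q,J)=\{(s,\phi_t(s)):s\in Q,\ t\in J\}.$$

We call $\theta_J$ the *thickness* of $J$. Note that $|T(Q,J)|=|Q|\,\theta_J(Q)$. For fixed $Q$, the map $J\mapsto\theta_J(Q)$ defines a nonatomic measure with full support on $[a,b]$.

Set $Q_0=[0,1)^m$, $I_0=[a,b)$ and $\Omega=T(Q_0,I_0)$. By scaling $y$, we may assume that $|\Omega|=1$.

The next lemma bounds the average curvature of the level sets. It is a finite-difference substitute for the fact that mean curvature is a divergence. For $x=(s,\phi_t(s))\in\Omega$ and $z\in[-1,1]^m$, put

$$\Delta_z(x)=\phi_t(s+z)+\phi_t(s-z)-2\phi_t(s)\geq0.$$

**Lemma 2** *Under properties 1 and 2, we have $\int_\Omega\Delta_z(x)\,dx\le c\|z\|^2$.*

**Proof** For $s,s'\in U$, consider the Stieltjes integral

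$$P(s,s')=\int_a^b\big(\phi_t(s')-\phi_t(s)\big)\,d_t\phi_t(s).$$

The function $w(t)=\phi_t(s')-\phi_t(s)$ is continuous, has bounded variation, and satisfies $|w|\le c\|s-s'\|$. Therefore $|P(s,s')|\le c\|s-s'\|$ and

$$P(s,s')+P(s',s)=-\int_a^bw\,dw=\frac{w(a)^2-w(b)^2}2\le c\|s-s'\|^2. \tag{4}$$

Substituting $y=\phi_t(s)$ on each vertical line gives

$$\int_\Omega\Delta_z=\int_{Q_0}\big[P(s,s+z)+P(s,s-z)\big]ds=\int_{Q_0}P(s,s+z)\,ds+\int_{Q_0-z}P(s+z,s)\,ds.$$

The symmetric difference of $Q_0$ and $Q_0-z$ has measure at most $c\|z\|$. Replacing $Q_0-z$ by $Q_0$ thus changes the last integral by at most $c\|z\|^2$, and (4) completes the proof. $\blacksquare$

## 3 Main result

**Theorem 1** *Let $g:C\to\mathbb R$ be continuous, quasiconcave, and constant on no nonempty open set. There is a continuous and strictly increasing $f:\mathbb R\to\mathbb R$ such that*

$$\dim R(f\circ g)\geq d(n,2)=\min\Big\{2,\frac{n+1}2\Big\}.$$

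*If $g$ has $C^r$ level sets for an integer $r\geq3$, then $f$ can be chosen with $\dim R(f\circ g)\geq d(n,r)$. If $g$ has $C^\infty$ level sets, then $f$ can be chosen with $\dim R(f\circ g)=n$.*

The assumption on open sets cannot be dropped. Let $g$ be the Cantor function of the first coordinate on $(0,1)^n$. Every rescaling is constant across each removed middle third, which forces its gradient to vanish wherever it exists.

The idea of the proof is the following. Near a typical point, two level sets at distance $\delta$ remain almost parallel over a distance close to $\delta^{1/r}$. The place where we measure the distance between levels can therefore move by almost $\delta^{1/r}$ while we cross a layer of thickness $\delta$. We let it move at random.

### 3.1 Cells

Let $\phi$ be as in Lemma 1. For the first assertion of the theorem we set $r=2$ and use only properties 1 and 2. For $r\geq3$ we choose $[a,b]$ so that property 3 holds as well. Define

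$$L_k=2^{-k^2},\qquad\delta_k=L_k^r,\qquad\ell_0=1,\qquad\ell_k=L_{k+4r}\quad(k\geq1).$$

Since $\ell_k/L_k\le2^{-8rk}$ and $\delta_{k+3}/\delta_k=2^{-r(6k+9)}$, we have

$$k^2\delta_k\ell_k/L_k=o(\delta_{k+3}). \tag{5}$$

A *$k$-cube* is a half-open dyadic subcube of $Q_0$ with side $\ell_k$. We attach to each $k$-cube $Q$ a finite partition $\mathcal I(Q)$ of $I_0$ into half-open intervals, starting from $\mathcal I(Q_0)=\{I_0\}$. If $Q'$ is a $(k+1)$-cube inside the $k$-cube $Q$, we obtain $\mathcal I(Q')$ by cutting each $I\in\mathcal I(Q)$, from left to right, into intervals $J$ with $\theta_J(Q')=\delta_{k+1}$. The last interval in $I$ is only required to satisfy $0<\theta_J(Q')\le\delta_{k+1}$.

This step adds at most $c/\delta_{k+1}$ intervals, so

$$\#\mathcal I(Q)\le c/\delta_k\qquad\text{for each $k$-cube }Q. \tag{6}$$

The lengths of the intervals tend to zero uniformly as $k\to\infty$. Indeed, by compactness, $\theta_J(s)$ is bounded away from zero when the length of $J$ is.

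A *$k$-cell* is a set $T(Q,I)$, where $Q$ is a $k$-cube and $I\in\mathcal I(Q)$. The $k$-cells form nested partitions of $\Omega$. Given $x\in\Omega$, we write $T_k(x)=T(Q_k,I_k)$ for the $k$-cell that contains it.

**Lemma 3** *For almost every $x=(s,\phi_t(s))\in\Omega$, the function $\phi_t$ is differentiable at $s$ and, for all large $k$:*

*(a) $\theta_{I_k}(Q_k)=\delta_k$, and $I_{k-1}\setminus I_k$ consists of two intervals $J$, each with $\theta_J(Q_k)\geq\delta_k$;*

*(b) $|\theta_J(s')-\theta_J(s'')|\le\delta_{k+3}$ for all intervals $J\subseteq I_k$ and all $s',s''\in Q_k$.*

**Proof** Property (a) holds unless $I_k$ is the first, or one of the last two, of the intervals into which $I_{k-1}$ was cut. By (6), the corresponding cells have total measure at most $c\delta_k/\delta_{k-1}$. These numbers are summable, so the Borel-Cantelli lemma gives (a).

For a $k$-cube $Q$, let $\hat Q\subseteq U$ be the concentric closed cube of side $L_k$. Since $\sum_{I\in\mathcal I(Q)}\theta_I(\hat Q)\le c$, at most $c/(k^2\delta_k)$ members of $\mathcal I(Q)$ satisfy $\theta_I(\hat Q)>k^2\delta_k$. Each gives a cell of measure at most $\delta_k|Q|$. Summing over $Q$, these cells have total measure at most $c/k^2$. Hence, for almost every $x$ and all large $k$,

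$$\theta_{I_k}(\hat Q_k)\le k^2\delta_k. \tag{7}$$

By (5), property (b) follows once we show that, for almost every $x$ and all large $k$,

$$\operatorname{Lip}(\theta_J;Q_k)\le ck^2\delta_k/L_k\qquad\text{for all intervals }J\subseteq I_k. \tag{8}$$

There are two cases.

1. $r\geq3$. Differentiability of $\phi_t$ is part of property 3. Let $p$ be the Taylor polynomial of $\theta_J$ of degree $r-1$ at the center of $\hat Q_k$. On $\hat Q_k$ we have $|\theta_J-p|\le c\delta_k$ and $\|\nabla\theta_J-\nabla p\|\le c\delta_k/L_k$. Since $0\le\theta_J\le\theta_{I_k}$, (7) shows that the mean of $|p|$ on $\hat Q_k$ is at most $ck^2\delta_k$. All norms on polynomials of degree less than $r$ are equivalent, so scaling gives $\|\nabla p\|\le ck^2\delta_k/L_k$ on $\hat Q_k$. This proves (8).

2. $r=2$. By Lemma 2, Markov's inequality and the Borel-Cantelli lemma, for almost every $x$ and all large $k$,

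   $$\sum_{z\in\{-L_k,L_k\}^m}\Delta_z(x)\le k^2L_k^2=k^2\delta_k.$$

   Let $A$ be an affine function that supports $\phi_t$ at $s$. The convex function $\phi_t-A$ is nonnegative, and its value at $s+z$ is at most $\Delta_z(x)$. A convex function attains its maximum over a cube at a vertex, so

   $$0\le\phi_t-A\le k^2\delta_k\qquad\text{on }s+[-L_k,L_k]^m\supseteq\hat Q_k.$$

   By convexity, $(\phi_t-A)(s+z)\le k^2L_k\|z\|_\infty$ when $\|z\|_\infty\le L_k$. Thus $\phi_t$ is differentiable at $s$.

   If $\tau$ lies in the closure of $I_k$, then $|\phi_\tau-\phi_t|\le\theta_{I_k}$. By (7), the mean of $|\phi_\tau-A|$ on $\hat Q_k$ is at most $2k^2\delta_k$. For large $k$, the cube $Q_k$ lies in the concentric ball of radius $L_k/4$, so F2 gives $\operatorname{Lip}(\phi_\tau-A;Q_k)\le ck^2\delta_k/L_k$. Since $\theta_J$ is the difference of two such functions, (8) follows. $\blacksquare$

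### 3.2 Proof of Theorem 1

The boundaries of all the cells form a null set. We can therefore choose an integer $k_0\geq1$ and a compact set $G\subseteq\Omega$ with $|G|>0$ that avoids these boundaries, and on which the conclusions of Lemma 3 hold for all $k\geq k_0$. The argument has five steps.

**(i) A random set.** Independently for each $k\geq0$ and each $k$-cell $T(Q,I)$, choose one of the $(k+1)$-cubes inside $Q$ uniformly at random. Declare that $\Omega$ *survives*, and that a $(k+1)$-cell $T(Q',J)$ survives if the $k$-cell containing it survives and has chosen $Q'$. For each $k$, the intervals of the surviving $k$-cells partition $I_0$, and each occurs with exactly one cube.

Let $S_k$ be the union of the surviving $k$-cells. The sets $G\cap S_k$ are compact and decrease to a set $E$. We have $\mathbb P(x\in S_k)=\ell_k^m$. If $j$ is the last index with $T_j(x)=T_j(x')$, then

$$\mathbb P(x,x'\in S_k)\le\ell_k^{2m}\,\ell_{j+1}^{-m}. \tag{9}$$

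For $k\le j+1$, this holds because the right side is at least $\ell_k^m$. For $k>j+1$, the choices made by the common cells contribute a factor of at most $\ell_{j+1}^m$. The later choices are made by distinct cells and contribute $(\ell_k/\ell_{j+1})^{2m}$.

**(ii) Its dimension.** Write $d=d(n,r)$. Let $x\in G$ and $j\geq k_0$. By Lemma 3, the vertical sections of $T_j(x)$ have length at most $2\delta_j$. Hence $\operatorname{diam}T_j(x)\le cL_j$ and, for all $\rho>0$,

$$|T_j(x)\cap B_\rho(x)|\le c\min\{\rho,L_j\}^m\min\{\rho,L_j^r\}\le cL_j^m\rho^d.$$

The second inequality holds for $\rho\le L_j^r$ because $r(n-d)\geq m$, and for $\rho\geq L_j$ because $d\le r$. It then holds in between, where both sides are multiples of powers of $\rho$. Summing over dyadic annuli, for $0\le\alpha<d$ we obtain

$$\int_{T_j(x)}\|x-x'\|^{-\alpha}dx'\le c_\alpha L_j^{m+d-\alpha}. \tag{10}$$

Let $\nu_k$ be $\ell_k^{-m}$ times Lebesgue measure on $G\cap S_k$. By (9) and (10),

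$$\sup_k\mathbb E\,\mathcal E_\alpha(\nu_k)\le\sum_{j\geq0}\ell_{j+1}^{-m}\int_G\int_{T_j(x)}\frac{dx'\,dx}{\|x-x'\|^{\alpha}}\le c_\alpha+c_\alpha\sum_{j\geq k_0}\Big(\frac{L_j}{\ell_{j+1}}\Big)^mL_j^{d-\alpha}<\infty.$$

The terms with $j<k_0$ are finite because $\alpha<n$. The last series converges because $L_j/\ell_{j+1}\le2^{cj}$, while $L_j=2^{-j^2}$.

The case $\alpha=0$ shows that the martingale $\nu_k(G)$ is bounded in $L^2$. It thus converges almost surely to a limit with mean $|G|>0$. By Fatou's lemma, almost surely $\liminf_k\mathcal E_\alpha(\nu_k)<\infty$ for every rational $\alpha\in(0,d)$. Fix an outcome for which this holds and $\lim_k\nu_k(G)>0$.

For each such $\alpha$, some subsequence of $(\nu_k)$ has bounded energy and converges weakly. Its limit is a nonzero measure on $E$, which has finite energy by lower semicontinuity. By F3, $\dim E\geq d$.

**(iii) The rescaling.** Call a cell *active* if it survives and meets $G$. We define nonatomic probability measures $\mu_k$ with full support on $[a,b]$, starting from $\mu_0(J)=\theta_J(Q_0)$. For each active $k$-cell $T(Q,I)$, with chosen cube $Q'$, set

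$$\mu_{k+1}(J)=\mu_k(I)\,\frac{\theta_J(Q')}{\theta_I(Q')}\qquad\text{for all intervals }J\subseteq I.$$

Outside the intervals of the active $k$-cells, set $\mu_{k+1}=\mu_k$.

Every cell that contains an active cell is active. So, each active $k$-cell $T=T(Q,I)$ has a number $\lambda_T>0$ such that

$$\mu_k(J)=\lambda_T\,\theta_J(Q)\qquad\text{for all intervals }J\subseteq I.$$

On the same intervals, $\mu_{k+1}(J)=\lambda'\theta_J(Q')$ with $\lambda'=\lambda_T\theta_I(Q)/\theta_I(Q')$. For $k\geq k_0$, Lemma 3 gives

$$|\lambda'/\lambda_T-1|\le2\delta_{k+3}/\delta_k.$$

The right side is summable and less than $1/2$. Hence the numbers $\lambda_T$ lie between two positive constants, and $\lambda_{T_k(x)}$ converges to some $\lambda(x)\in(0,\infty)$ for each $x\in E$. Moreover, for $k\geq k_0$ and $J\subseteq I$,

$$|\mu_{k+1}(J)-\mu_k(J)|\le\lambda'|\theta_J(Q')-\theta_J(Q)|+|\lambda'-\lambda_T|\,\delta_k\le c\delta_{k+3}.$$

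Since $\mu_{k+1}(I)=\mu_k(I)$, the distribution functions $F_k$ of the measures $\mu_k$ satisfy $\|F_{k+1}-F_k\|_\infty\le c\delta_{k+3}$. They therefore converge to a continuous nondecreasing function $F$, with

$$\|F-F_k\|_\infty\le c\delta_{k+3}\qquad\forall k\geq k_0. \tag{11}$$

Every nondegenerate subinterval of $[a,b]$ contains the interval $I$ of some surviving $k$-cell. The mass $\mu_k(I)$ is positive and is not changed at later steps. Thus $F$ is strictly increasing. Extend it to a continuous and strictly increasing $f:\mathbb R\to\mathbb R$, and set $h=f\circ g$.

**(iv) Differentiability on $E$.** Let $x=(s,y)\in E$ and $t=g(x)$. By (a), the intervals $I_k$ are neighborhoods of $t$, and they shrink to $t$. Given $t'\neq t$ close to $t$, let $k$ be such that $t'\in I_k\setminus I_{k+1}$, and let $J$ be the interval between $t$ and $t'$. By (11) and (b),

$$|f(t')-f(t)|=\lambda_{T_k(x)}\theta_J(Q_k)+O(\delta_{k+3})=\lambda_{T_k(x)}\theta_J(s)+O(\delta_{k+3}).$$

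On the other hand, $J$ contains one of the two components of $I_{k+1}\setminus I_{k+2}$. By (a) and (b), $\theta_J(s)\geq\delta_{k+2}-\delta_{k+3}$. As $t'\to t$, we have $k\to\infty$ and $\delta_{k+3}/\delta_{k+2}\to0$. Therefore

$$\lim_{t'\to t}\frac{f(t')-f(t)}{\phi_{t'}(s)-\phi_t(s)}=\lambda(x). \tag{12}$$

Now let $x'=(s',y')\to x$ and $t'=g(x')$, so that $t'\to t$ and $y'=\phi_{t'}(s')$. If $\xi$ and $\xi'$ are subgradients of $\phi_{t'}$ at $s$ and $s'$, then

$$\langle s'-s,\xi\rangle\le\phi_{t'}(s')-\phi_{t'}(s)\le\langle s'-s,\xi'\rangle.$$

These subgradients are bounded, and each of their limit points is a subgradient of $\phi_t$ at $s$. Hence both tend to $\nabla\phi_t(s)$, and

$$\phi_{t'}(s)-\phi_t(s)=y'-y-\langle s'-s,\nabla\phi_t(s)\rangle+o(\|x'-x\|).$$

Together with (12), this shows that $h$ is Fréchet differentiable at $x$, with

$$\nabla h(x)=\lambda(x)\,(-\nabla\phi_t(s),1)\neq0.$$

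So $E\subseteq R(h)$, and the first two assertions are proved.

**(v) Smooth level sets.** If the level sets are $C^\infty$, Lemma 1 provides pairwise disjoint intervals $[a_r,b_r]$, for $r\geq3$, on which property 3 holds with exponent $r$. Let $F^{(r)}$ be the function constructed above on $[a_r,b_r]$. Take $f$ whose Stieltjes measure is $2^{-r}dF^{(r)}$ on each $[a_r,b_r]$ and Lebesgue measure elsewhere. Then $f$ is continuous and strictly increasing, and $\dim R(f\circ g)\geq\sup_rd(n,r)=n$. $\blacksquare$

## 4 Sharpness

Theorem 1 cannot be improved, even if differentiability is relaxed to two-sided bounds along rays. For $h:\mathbb R^n_{++}\to\mathbb R$, let $R^*(h)$ be the set of points $x$ such that

$$0<\liminf_{\lambda\to1}\frac{h(\lambda x)-h(x)}{\lambda-1}\le\limsup_{\lambda\to1}\frac{h(\lambda x)-h(x)}{\lambda-1}<\infty.$$

If $h$ is increasing and has a nonzero Gateaux gradient at $x$, then $\langle x,\nabla h(x)\rangle>0$, and so $x\in R^*(h)$. In particular, $R(h)\subseteq R^*(h)$ for increasing $h$.

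**Theorem 2** *Let $r\geq2$ be an integer. There is a continuous and strictly quasiconcave $g:\mathbb R^n_{++}\to\mathbb R$, strictly increasing in each variable and with $C^r$ level sets of nonzero Gaussian curvature, such that every rescaling $h$ of $g$, continuous or not, satisfies*

$$\dim R^*(h)\le d(n,r).$$

*Moreover, $R^*(h)$ meets each level set in at most countably many points.*

By Theorem 1, the maximum of $\dim R(h)$ over the rescalings of this function is exactly $d(n,r)$.

### 4.1 A family of graphs

We first construct the level sets as graphs. We cut thin layers into many pieces, each of which is thick only near its own point of a fine grid. A rescaling can then match the thickness of a layer near only boundedly many grid points. Below, $\|\cdot\|_{C^r}$ is the largest supremum norm of the partial derivatives of order at most $r$.

**Proposition 1** *Let $r\geq2$ be an integer and $0<\varepsilon<1$. There is a function $\phi_t(s)$ on $\mathbb R^m\times\mathbb R$, strictly increasing in $t$ and jointly continuous together with its derivatives in $s$ up to order $r$, such that $\|\phi_t-t\|_{C^r}\le\varepsilon$ for all $t$ and the following holds. Given a strictly increasing $f:\mathbb R\to\mathbb R$, let $D$ be the set of points $(s,\phi_t(s))$ at which*

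$$0<\liminf_{t'\to t}\frac{f(t')-f(t)}{\phi_{t'}(s)-\phi_t(s)}\le\limsup_{t'\to t}\frac{f(t')-f(t)}{\phi_{t'}(s)-\phi_t(s)}<\infty.$$

*Then $\dim D\le d(n,r)$, and $D$ meets the graph of each $\phi_t$ in at most countably many points.*

**Proof** We proceed in four steps.

**(i) Weights.** Fix a smooth $\chi\geq0$, with compact support in $(-1,1)^m$, such that $\sum_{z\in\mathbb Z^m}\chi(s-z)=1$. Given an integer $N\geq2$, list the points of $N^{-1}\mathbb Z^m\cap[0,1)^m$ as $z_1,\dots,z_{N^m}$ and put

$$\chi_i(s)=\sum_{z\in\mathbb Z^m}\chi\big(N(s-z_i-z)\big),\qquad\omega_i=(1-N^{-1})\chi_i+N^{-m-1}.$$

The functions $\omega_i$ are smooth, periodic and positive, and they sum to one. Say that $i$ is *near* $s$ if $\chi_i(s)>0$. In that case, $s$ is within $1/N$ of $z_i+\mathbb Z^m$ in the maximum norm.

At most $2^m$ indices are near a given $s$, and the weights $\omega_i(s)$ of all the other indices add up to at most $1/N$. Since the supports of the functions $\chi_i$ have bounded overlap, each partial sum $\omega_1+\dots+\omega_j$ has $C^r$ norm at most $cN^r$.

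**(ii) Construction.** We define functions $\phi^k_t(s)$ and subdivisions $\mathcal P_k$ of $\mathbb R$ into closed intervals of equal length. Each $\phi^k$ is smooth in $s$, and is affine and strictly increasing in $t$ on each interval of $\mathcal P_k$. The function $\phi^k_t(s)-t$ has period one in every variable. We start from $\phi^0_t=t$ and the intervals $[j,j+1]$, $j\in\mathbb Z$.

At stage $k\geq1$, the thicknesses $\theta_H$ of the intervals $H\in\mathcal P_{k-1}$ under $\phi^{k-1}$ form a finite family of smooth functions. Their values lie in $[\gamma_k,1]$ for some $\gamma_k>0$. Let $B_k$ and $N_k$ be positive integers, to be specified, and put $M_k=B_kN_k^r$.

Cut each $H\in\mathcal P_{k-1}$ into $M_k$ equal *blocks*, and each block into $N_k^m$ equal *pieces*. The pieces form $\mathcal P_k$. Let $\phi^k$ agree with $\phi^{k-1}$ at the endpoints of the blocks, so that a block $I\subseteq H$ has thickness $\theta_I=\theta_H/M_k$. Give the $i$-th piece $J$ of $I$ the thickness

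$$\theta_J=\omega_i\,\theta_I, \tag{13}$$

using the weights with $N=N_k$, and interpolate affinely in $t$. We say that this piece is near $s$ if $i$ is.

At the right endpoint $t$ of the $j$-th piece,

$$\phi^k_t-\phi^{k-1}_t=\frac{\theta_H}{M_k}\Big(\omega_1+\dots+\omega_j-\frac j{N_k^m}\Big).$$

This difference is affine in $t$ on each piece, so

$$\sup_t\|\phi^k_t-\phi^{k-1}_t\|_{C^r}\le\frac c{B_k}\max_H\|\theta_H\|_{C^r}.$$

The right side does not involve $N_k$. Choose $B_k$ so that it is at most $\varepsilon2^{-k}$, and then choose

$$N_k\geq(2B_k/\gamma_k)^k. \tag{14}$$

The limit $\phi=\lim_k\phi^k$ has the required regularity, and $\|\phi_t-t\|_{C^r}\le\varepsilon$. It agrees with $\phi^k$ at the endpoints of the intervals of $\mathcal P_k$, so blocks and pieces keep their thicknesses. It is strictly increasing in $t$ because it is nondecreasing and every nondegenerate interval contains a piece.

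**(iii) A piece of large mass.** Fix $f$, and write $\mu(J)=f(\max J)-f(\min J)$ for a closed interval $J$. For an integer $K\geq1$, let $D_K$ be the set of points $(s,\phi_t(s))$, with $(s,t)\in[-K,K]^n$, such that

$$\frac1K\le\frac{f(t')-f(t)}{\phi_{t'}(s)-\phi_t(s)}\le K\qquad\text{whenever }0<|t'-t|\le\frac1K. \tag{15}$$

Since $D=\bigcup_KD_K$, it suffices to treat one $D_K$. Put

$$\Lambda=K^{2^{m+1}},\qquad\eta=\frac1{2^{m+3}K\Lambda},$$

and take $k$ so large that $N_k\geq8\Lambda$ and the blocks of stage $k$ have length at most $1/K$.

*Claim.* If $(s,\phi_t(s))\in D_K$ and $I$ is a block of stage $k$ containing $t$, then some piece $J$ of $I$ is near $s$ and satisfies $\mu(J)\geq\eta\,\theta_I(s)$.

*Proof of the Claim* Write $\Theta=\theta_I(s)$. The point $t$ cuts $I$ into two parts, one of which has thickness at least $\Theta/2$ at $s$. By symmetry, assume it is the right one. Let $t=\tau_0<\tau_1<\dots<\tau_q=\max I$, where $\tau_1,\dots,\tau_q$ are the endpoints of pieces of $I$ to the right of $t$. Put $a_j=\phi_{\tau_j}(s)-\phi_t(s)$. Then $a_0=0$ and $a_q\geq\Theta/2$.

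Suppose the Claim is false. If $[\tau_{j-1},\tau_j]$ lies in a piece near $s$, two applications of (15) give

$$a_j\le K\big(f(\tau_j)-f(t)\big)\le K\big(f(\tau_{j-1})-f(t)+\eta\Theta\big)\le K^2a_{j-1}+K\eta\Theta.$$

There are at most $2^m$ such steps. By (13), the increments $a_j-a_{j-1}$ of all the other steps add up to at most $\Theta/N_k$. Consequently,

$$a_q\le\Lambda\big(2^mK\eta+N_k^{-1}\big)\Theta\le\Theta/4,$$

a contradiction. $\square$

**(iv) Counting.** From now on, constants may depend on $f$ and $K$. Each piece supplied by the Claim lies in $[-K-1,K+1]$ and has $\mu(J)\geq\eta\gamma_k/M_k$. The masses of these pieces add up to at most $f(K+1)-f(-K-1)$. By (14), their number is at most

$$cM_k/\gamma_k\le cN_k^{r+1/k}.$$

Each such piece determines its block $I$, and confines $s$ to a bounded number of cubes $Q$ of side $2/N_k$. Thus $D_K$ is covered by at most $cN_k^{r+1/k}$ sets $T(Q,I)$. Each of them lies between two uniformly Lipschitz graphs at vertical distance at most $1/M_k\le N_k^{-r}$.

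These sets have diameter at most $c/N_k$. Letting $k\to\infty$ gives $\dim D_K\le r$. Alternatively, cut each $Q$ into $N_k^{(r-1)m}$ cubes of side $2N_k^{-r}$. This covers $D_K$ by at most $cN_k^{r+(r-1)m+1/k}$ sets of diameter at most $cN_k^{-r}$, whence

$$\dim D_K\le\frac{r+(r-1)m}r=n-\frac{n-1}r.$$

Finally, fix $t$ and suppose that $(s_i,\phi_t(s_i))\in D_K$ for points $s_1,\dots,s_q$ that are distinct modulo $\mathbb Z^m$. For large $k$, no piece is near two of them. The Claim, applied to one block $I\ni t$, then gives distinct pieces $J_1,\dots,J_q$ of $I$. By (15), $\mu(I)\le K\theta_I(s_i)$, so $\mu(J_i)\geq\eta\mu(I)/K$. Since $\mu(I)>0$, we get $q\le K/\eta$. Hence $D_K$ meets the graph of $\phi_t$ in a finite set. $\blacksquare$

### 4.2 Proof of Theorem 2

On $\mathbb R^n_{++}$ we use the smooth global coordinates

$$s(x)=\Big(\log\frac{x_i}{x_n}\Big)_{i<n},\qquad y(x)=\frac1n\sum_{i=1}^n\log x_i.$$

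Take $\phi$ from Proposition 1, and let $g(x)$ be the unique $t$ with $y(x)=\phi_t(s(x))$. Then $g$ is continuous, its image is $\mathbb R$, and $|g-y|\le\varepsilon$. The function

$$\pi_t(x)=\exp\big(y(x)-\phi_t(s(x))\big)$$

is of class $C^r$ and homogeneous of degree one, and $g(x)-t$ has the same sign as $\pi_t(x)-1$. Direct differentiation gives, uniformly in $x$ and $t$,

$$\frac{x_i\,\partial_i\pi_t}{\pi_t}=\frac1n+O(\varepsilon),\qquad\frac{x_ix_j\,\partial_{ij}\pi_t}{\pi_t}=\frac1{n^2}-\frac{\mathbf 1_{\{i=j\}}}n+O(\varepsilon).$$

By homogeneity, the second matrix annihilates $(1,\dots,1)$. On the orthogonal complement of this vector, it equals $-1/n$ times the identity, up to $O(\varepsilon)$.

Fix $\varepsilon$ small. Then $\nabla\pi_t$ has positive components, and the Hessian of $\pi_t$ is negative semidefinite with the radial line as its kernel. So $\pi_t$ is strictly increasing in each variable, concave, and strictly concave on nonradial segments. It follows that $g$ is strictly increasing in each variable and strictly quasiconcave, and that its level sets $(\pi_t=1)$ are $C^r$ hypersurfaces with nonzero Gaussian curvature.

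Multiplying $x$ by $\lambda$ leaves $s$ unchanged and adds $\log\lambda$ to $y$. Thus, if $t=g(x)$ and $t'=g(\lambda x)$, then $\phi_{t'}(s)-\phi_t(s)=\log\lambda$. Hence $R^*(f\circ g)$ is the set $D$ of Proposition 1, read in the coordinates $(s,y)$. Diffeomorphisms preserve Hausdorff dimension, and the theorem follows. $\blacksquare$

### 4.3 Clarke superdifferentials

The Greenberg-Pierskalla superdifferential of this function is a continuous field of rays. Yet the hypothesis $0\notin\partial_Ch(x)$ of [2, Theorem 1] cannot be arranged at even one point.

**Corollary 1** *Let $g$ be the function just constructed. For all $x$, with $t=g(x)$,*

$$\partial_{GP}g(x)=\{\lambda\nabla\pi_t(x):\lambda>0\}. \tag{16}$$

*Every rescaling $h$ of $g$ has $\nabla h=0$ almost everywhere. If $h$ is continuous, then $0\in\partial_Ch(x)$ for all $x$.*

**Proof** A vector $\xi$ belongs to $\partial_{GP}g(x)$ exactly when $x$ maximizes $\pi_t$ over $\{x'\in\mathbb R^n_{++}:\langle x',\xi\rangle\le\langle x,\xi\rangle\}$. Since $\pi_t$ is concave and has a nonzero gradient, this gives (16).

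By F1, $h$ is Fréchet differentiable almost everywhere. The set $R(h)$ is null because $d(n,r)<n$. Hence $\nabla h=0$ almost everywhere, and each $x$ is a limit of points $x'$ with zero Fréchet gradient. At such an $x'$, the supremum in (3) tends to zero as $\tau\downarrow0$. Therefore $h^\downarrow(x;z)\le0$ for all $z$, that is, $0\in\partial_Ch(x)$. $\blacksquare$

**Remark** For $C^\infty$ level sets, the full dimension in Theorem 1 cannot be improved to positive measure. Run stage $k$ of the construction with $k+1$ in place of $r$. The limit has $C^\infty$ level sets, and step (iii) is unchanged. Step (iv) covers $D_K$ by at most $cM_k/\gamma_k$ sets of measure at most $(2/N_k)^m/M_k$. By (14), their total measure tends to zero. Thus $R^*(h)$ is null for every rescaling $h$, and Corollary 1 still holds.

## 5 The Roy identity

Let $u:\mathbb R^n_+\to\mathbb R$ be a continuous utility function, with indirect utility

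$$v(p,w)=\max\{u(x):x\in\mathbb R^n_+,\ \langle x,p\rangle\le w\}\qquad\forall(p,w)\in\mathbb R^n_{++}\times\mathbb R_{++}.$$

If $f$ is strictly increasing, the utility index $f\circ u$ generates the same demand and has indirect utility $v_f=f\circ v$. Let $P_f(w)$ be the set of prices $p$ such that $v_f$ is Gateaux differentiable at $(p,w)$ with $\partial v_f(p,w)/\partial w\neq0$. By [2, Proposition 4], at these prices demand is the single bundle

$$\hat x(p,w)=-\frac{\nabla_pv_f(p,w)}{\partial v_f(p,w)/\partial w}. \tag{17}$$

Our last result says how large $P_f(w)$ can be made.

**Theorem 3** *Let $n\geq2$.*

*(i) If $u$ is continuous and locally nonsatiated, there is a continuous and strictly increasing $f$ such that $\dim P_f(w)\geq d(n,2)$ for all $w>0$. If, in addition, $v(\cdot,1)$ has $C^r$ level sets for an integer $r\geq3$, then $d(n,2)$ can be replaced by $d(n,r)$.*

*(ii) For each integer $r\geq2$, there is a continuous, quasiconcave and locally nonsatiated $u$ such that $\dim P_f(w)\le d(n,r)$ for every strictly increasing $f$ and every $w>0$. This $u$ is strictly increasing and strictly quasiconcave on $\mathbb R^n_{++}$, its demand is single-valued and continuous, and $v(\cdot,1)$ has $C^r$ level sets.*

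Part (i) does not require convex preferences. The bound in (ii) holds for the whole set of prices at which the denominator of (17) exists and is finite and nonzero. It therefore limits the formula itself, under whatever hypotheses it is derived.

**Proof** Since $v$ is homogeneous of degree zero, $P_f(w)=wP_f(1)$. We may take $w=1$.

(i) The function $g(p)=-v(p,1)$ is continuous, quasiconcave and nondecreasing. By local nonsatiation, $g(\lambda p)>g(p)$ for $\lambda>1$, so $g$ is constant on no open set. Let $h=\tilde f\circ g$ be given by Theorem 1, and put $f(\tau)=-\tilde f(-\tau)$. Then $v_f(p,w)=-h(p/w)$. If $p\in R(h)$, this function is differentiable at $(p,1)$, with wealth derivative $\langle p,\nabla h(p)\rangle>0$. Hence $R(h)\subseteq P_f(1)$.

(ii) Let $g$ and $\pi_t$ be as in Section 4.2. Put $V=\exp(-g)$ and

$$u(x)=\inf\{V(p):p\in\mathbb R^n_{++},\ \langle x,p\rangle\le1\}.$$

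Since $|g-y|\le\varepsilon$, the value $V(p)$ is within a factor $e^{\varepsilon}$ of $\prod_ip_i^{-1/n}$. Hence $u(x)$ is within the same factor of $n\prod_ix_i^{1/n}$. In particular, $u$ vanishes and is continuous at the boundary points of $\mathbb R^n_+$, and it is positive in the interior.

For $x\in\mathbb R^n_{++}$, the same bounds and the monotonicity of $V$ give

$$u(x)=\min_{q\in\Sigma}V\Big(\frac{q_1}{x_1},\dots,\frac{q_n}{x_n}\Big), \tag{18}$$

where $\Sigma$ is the compact set of $q\in\mathbb R^n_{++}$ with $\sum_iq_i=1$ and $\prod_iq_i^{1/n}\geq e^{-2\varepsilon}/n$. So $u$ is continuous and strictly increasing in each variable on $\mathbb R^n_{++}$, and it is locally nonsatiated on $\mathbb R^n_+$.

We next identify $v$ and the demand. Fix $p$, and set $t=g(p)$ and $\hat x=\nabla\pi_t(p)$. Euler's formula gives $\langle\hat x,p\rangle=1$. By (16), $V(p')\geq V(p)$ whenever $\langle\hat x,p'\rangle\le1$, so $u(\hat x)=V(p)$. By the definition of $u$, no bundle affordable at $p$ has utility above $V(p)$. Therefore $v(p,1)=V(p)$, which has $C^r$ level sets.

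Any optimal bundle $x$ at $p$ is strictly positive and satisfies $\langle x,p\rangle=1$. Since $u(x)=V(p)$, it belongs to $\partial_{GP}g(p)$, and (16) forces $x=\hat x$. Thus demand at unit wealth is the continuous function $p\mapsto\nabla\pi_{g(p)}(p)$.

By (18), each $x\in\mathbb R^n_{++}$ is demanded at some price. If $x$ is a proper convex combination of two distinct bundles, one of them is affordable at that price and so has strictly lower utility. This proves strict quasiconcavity on $\mathbb R^n_{++}$, and quasiconcavity on $\mathbb R^n_+$ follows by continuity.

Finally, let $f$ be strictly increasing. Then $h=-f\circ V$ is a rescaling of $g$, and $v_f(p,w)=-h(p/w)$. If $\partial v_f(p,1)/\partial w$ exists and is finite and nonzero, then $p\in R^*(h)$. Theorem 2 gives $\dim P_f(1)\le d(n,r)$. $\blacksquare$

## References

- [1] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Transactions of the American Mathematical Society*, 362, 3319-3363, 2010.
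- [2] S. Cerreia-Vioglio, F. Maccheroni, M. Marinacci, and L. Montrucchio, On the equality of Clarke and Greenberg-Pierskalla differentials, manuscript, June 2021.
- [3] J.-P. Crouzeix, Some differentiability properties of quasiconvex functions on $\mathbb R^n$, in *Optimization and optimal control* (A. Auslender, W. Oettli, and J. Stoer, eds.), Springer, Berlin, 1981.
- [4] G. Debreu, Smooth preferences, *Econometrica*, 40, 603-615, 1972 (corrigendum, 44, 831-832, 1976).
- [5] B. de Finetti, Sulle stratificazioni convesse, *Annali di Matematica Pura e Applicata*, 30, 173-183, 1949.
- [6] T. M. Diasakos and G. Gerasimou, Preference conditions for invertible demand functions, *American Economic Journal: Microeconomics*, 14(2), 113-138, 2022.
- [7] J. J. Donaire, J. G. Llorente, and A. Nicolau, Differentiability of functions in the Zygmund class, *Proceedings of the London Mathematical Society*, 108, 133-158, 2014.
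- [8] L. C. Evans and R. F. Gariepy, *Measure theory and fine properties of functions*, CRC Press, Boca Raton, 1992.
- [9] W. Fenchel, *Convex cones, sets, and functions*, mimeo, Princeton University, Princeton, 1953.
- [10] Y. Hosoya, An equivalence result on the order of differentiability in Frobenius' theorem, arXiv:2512.24218, 2026.
- [11] J.-P. Kahane, *Some random series of functions*, 2nd ed., Cambridge University Press, Cambridge, 1985.
- [12] P. Mattila, *Geometry of sets and measures in Euclidean spaces*, Cambridge University Press, Cambridge, 1995.
- [13] J. Milnor, Fubini foiled: Katok's paradoxical example in measure theory, *The Mathematical Intelligencer*, 19(2), 30-32, 1997.
- [14] W. S. Neilson, Smooth indifference sets, *Journal of Mathematical Economics*, 20, 181-197, 1991.
- [15] P. J. Rabier, Differentiability of quasiconvex functions on separable Banach spaces, *Israel Journal of Mathematics*, 207, 11-51, 2015.
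- [16] R. T. Rockafellar, Variational analysis of preference relations and their utility representations, manuscript, University of Washington.
- [17] L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration, *Acta Mathematica*, 67, 251-282, 1936.
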